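# The Uncertainty Principle for Tight Needlet Frames on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard needlets form a tight frame, but their spatial decay is only sub-exponential. Mexican needlets have Gaussian decay in both space and frequency, but they are only nearly tight. We determine how much localization exact tightness allows. Consider systems with $O(2^j)$ evenly spread elements at level $j$ which, after rescaling, decay like $\exp(-c|x|^a)$ in space and like $\exp(-c|k|^b)$ in frequency. For $b\ge1$, tight frames of this kind exist if $2/a+1/b>2$ and do not exist if $2/a+1/b<2$. Hence no such tight frame is as well localized as the Mexican needlets. On the other hand, there are tight frames with exponential decay in both domains, which is impossible for orthonormal wavelets. For Gaussian decay in frequency the critical spatial exponent is $4/3$. The new frames give adaptive density estimators with no frame bias.

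*AMS 2020 Subject Classification. Primary: 42C40; secondary: 42C15, 62G07, 62H11.*

## 1 Introduction

This paper asks whether a wavelet system on the circle $\mathbb S^1$ can be a tight frame and be exponentially concentrated in both space and frequency. The question comes from density estimation by Mexican needlets [8], where the lack of tightness produces a bias.

### 1.1 Overview

The needlets of Narcowich, Petrushev and Ward [16] are band-limited and tight. Thresholding their coefficients, following [7], gives adaptive estimators for directional data [1]. Band-limited systems can decay like $\exp(-c|x|^a)$ for every $a<1$, and slightly faster, but never exponentially [9, 13].

The Mexican needlets of Geller and Mayeli [11] replace the compactly supported window by $k^{2s}e^{-k^2}$. Their Gaussian localization is valued in applications [19]. Their frame bounds are close to each other, and the gap is reduced by adding more elements. Nearly tight frames on manifolds are still being developed; see [20].

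### 1.2 Motivations and comparisons with earlier constructions

In [8] the bias is handled by letting the density of the frame grow with the sample size. One would rather have a single tight frame with the localization of the Mexican needlets, or know that none exists.

For orthonormal wavelets on the line the answer is classical. Battle [2] showed that they cannot decay exponentially in both domains. Even exponential decay together with bounded derivatives of all orders is impossible [5, Corollary 5.5.3]. These proofs use orthogonality between levels, so they do not apply to frames. For a single function on the line and $a,b>1$, the only constraint is Morgan's condition $1/a+1/b\ge1$ [15, 10].

Compactly supported tight frames of any fixed finite smoothness exist [12]. The nonstationary $C^\infty$ wavelets of [4] have rescaled supports that grow with the level. The periodic frames of [14] are localized in the sense of variances. We know of no earlier tight needlet frame with $a\ge1$ and $b>0$, and of no obstruction beyond Morgan's that applies to general nonstationary systems.

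### 1.3 Statement of the main result

Call a needlet system *$(a,b)$-localized* if it has the decay described in the abstract; see Definition 1. Theorems 1 and 2 show that, for $b\ge1$, an $(a,b)$-localized tight frame

$$\text{exists if }\ \frac2a+\frac1b>2,\qquad\text{and does not exist if }\ \frac2a+\frac1b<2 .$$

No translation or dilation structure is assumed. Thus no modification of the Mexican needlets that keeps their Gaussian bounds and their bounded density can be tight. With Gaussian frequency decay, every spatial exponent $a<4/3$ is attained and no $a>4/3$ is.

We do not decide the critical curve itself, nor the exact threshold for $b<1$. The constants in the construction are very large, and we make no computational claim.

### 1.4 Plan of the paper

Section 2 contains the definitions. Section 3 states the theorems and applies them to density estimation. Sections 4 and 5 prove the obstruction and the existence theorem, and can be read independently. The lemmas they use are proved in Section 6.

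## 2 Localized frames on the circle

### 2.1 Harmonic analysis and localized systems

We identify $\mathbb S^1$ with $\mathbb R/\mathbb Z$, with distance $d$ and Fourier coefficients $\hat f(k)$. For functions or vectors, $f\otimes g$ is the operator $u\mapsto\langle u,g\rangle f$. A family $\{\psi\}$ is a *tight frame* if $\sum\psi\otimes\psi$ is a positive multiple of the identity on $L^2(\mathbb S^1)$. It is *Parseval* if the multiple is $1$.

**Definition 1.** Let $a,b>0$. A family $\{\psi_{jq}:j\ge0,\ 1\le q\le Q_j\}$ is *$(a,b)$-localized* if there are points $x_{jq}$ and constants $C,c>0$ such that each arc of length $2^{-j}$ contains $x_{jq}$ for at most $C$ indices $q$, and

$$|\psi_{jq}(x)|\le C2^{j/2}e^{-c(2^jd(x,x_{jq}))^a},\qquad |\hat\psi_{jq}(k)|\le C2^{-j/2}e^{-c(2^{-j}|k|)^b}.$$

Any scale parameter $B>1$ gives the same notion after regrouping the levels. The Mexican needlets used in the estimator of [8] are $(2,2)$-localized.

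We write $\|\cdot\|_1$ for the trace norm. For $A\ge0$ of finite rank, $\operatorname{tr}_DA$ is the sum of the eigenvalues other than the $D$ largest. It equals the trace-norm distance from $A$ to the operators of rank at most $D$, and it increases with $A$.

### 2.2 Besov spaces on the circle

Let $1\le p\le2$ and $1/p<\alpha<r$, with $r$ an integer. We denote by $\mathcal B^\alpha_p(L)$ the set of densities $F\le L$ such that

$$\inf_g\big(\|F-g\|_{L^p}+h^r\|g^{(r)}\|_{L^p}\big)\le Lh^\alpha\qquad(h>0).$$

This is the $K$-functional description of a ball of $B^\alpha_{p,\infty}$.

## 3 The main theorems and the density estimation procedure

**Theorem 1.** *If $a,b>0$ and $2/a+1/b<2$, no $(a,b)$-localized family is a tight frame of $L^2(\mathbb S^1)$.*

The same holds for the subspace of functions of mean zero, since one can adjoin a constant to the frame.

**Theorem 2.** *Let $a>0$, $b\ge1$, $2/a+1/b>2$ and $r\in\mathbb N$. There is a real $(a,b)$-localized Parseval frame of $L^2(\mathbb S^1)$. All but finitely many of its elements have the form*

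$$\psi_{jq}=2^{j(1/2-r)}u_{jq}^{(r)},\qquad |u_{jq}(x)|\le Ce^{-c(2^jd(x,x_{jq}))^a}.\tag{1}$$

**Corollary 1.** *Let $2/a+1/b<2$ and fix the constants in Definition 1. There is $\varepsilon>0$ such that no family with these constants, and with $\int\psi_{jq}=0$ for $j\ge1$, has both frame bounds in $[1-\varepsilon,1+\varepsilon]$.*

*Proof.* Otherwise take a sequence of such families with $\varepsilon\to0$. Along a subsequence, all $Q_j$, $x_{jq}$ and $\psi_{jq}$ converge, the last uniformly. For $f\in C^1$ we have $|\langle f,\psi_{jq}\rangle|\le C2^{-3j/2}$, so the frame sums converge too. The limit family is Parseval, contrary to Theorem 1. ∎

Now take the frame of Theorem 2 and independent observations $X_1,\dots,X_n$ with density $F$. Put $\tau_n=(\log n/n)^{1/2}$, choose $J_n$ with $2^{J_n}\asymp\tau_n^{-2}$, and set

$$\hat\beta_{jq}=\frac1n\sum_{i=1}^n\psi_{jq}(X_i),\qquad \tilde\beta_{jq}=\hat\beta_{jq}\mathbf 1_{\{|\hat\beta_{jq}|\ge\kappa\tau_n\}},\qquad \hat F=\sum_{j\le J_n}\sum_q\tilde\beta_{jq}\psi_{jq}.$$

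**Corollary 2.** *If $\kappa$ is large enough in terms of $L$, then for $1\le p\le2$ and $1/p<\alpha<r$,*

$$\sup_{F\in\mathcal B_p^\alpha(L)}\mathbb E\|\hat F-F\|_{L^2}^2\le C\Big(\frac{\log n}n\Big)^{2\alpha/(2\alpha+1)}.$$

The frame does not depend on $n$, and the additional factor $\log n$ in the bound of [8] is absent.

*Proof.* This is the argument of [7, 1]. Let $\beta_{jq}=\langle F,\psi_{jq}\rangle$. By (1), integration by parts and Hölder's inequality,
$$\Big(\sum_q|\beta_{jq}|^p\Big)^{1/p}\le C2^{-j(\alpha+1/2-1/p)}.$$
Since the frame is Parseval, the loss is at most the sum of the squared coefficient errors. The levels $j>J_n$ contribute $O(\tau_n^2)$.

For $j\le J_n$, Bernstein's inequality gives $\mathbb P(|\hat\beta-\beta|>\kappa\tau_n/2)\le2n^{-4}$, and also $\mathbb E|\hat\beta-\beta|^4\le Cn^{-2}$. Hence $\mathbb E(\tilde\beta-\beta)^2\le C\min(\beta^2,\tau_n^2)+Cn^{-3}$. Bound the minimum by $\tau_n^2$ when $2^j\le\tau_n^{-2/(2\alpha+1)}$ and by $\tau_n^{2-p}|\beta|^p$ otherwise, and sum. ∎

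## 4 Proof of Theorem 1

Suppose that such a frame exists. The hypothesis implies $a>1$ and $b>1/2$. After normalizing and separating real and imaginary parts, we may assume that the frame is real and Parseval.

### 4.1 The entropy of an arc

Put

$$\Theta_j(x)=(\psi_{iq}(x))_{i\le j,\,q},\qquad K_j=\sum_{i\le j}\sum_q\psi_{iq}\otimes\psi_{iq},\qquad A_j(W)=\int_W\Theta_j(x)\otimes\Theta_j(x)\,dx .$$

The matrix $A_j(W)$ has the same nonzero eigenvalues as $\mathbf 1_WK_j\mathbf 1_W$, and they lie in $[0,1]$. Define

$$H_j(W;t)=\log\det\big(I+e^tA_j(W)\big),\qquad \bar H_j(\lambda;t)=\int_{\mathbb S^1}H_j([x,x+\lambda2^{-j}];t)\,dx .$$

The *loss* from halving the arc and the *gain* from adding a level are

$$L_j(\lambda;t)=\bar H_j(\lambda;t)-\bar H_j(\lambda/2;t),\qquad \Gamma_j(\lambda;t)=\bar H_j(\lambda;t)-\bar H_{j-1}(\lambda/2;t).$$

The two terms of $\Gamma_j$ involve arcs of the same length. Since $|\Theta_j|^2\le C2^j$, we have $0\le\bar H_j(\lambda;t)\le C\lambda e^t$. The differences $\Gamma_j-L_j$ telescope, so

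$$\text{for fixed }\lambda,t,\text{ the partial sums of }\sum_j\big(\Gamma_j(\lambda;t)-L_j(\lambda;t)\big)\text{ are bounded.}\tag{2}$$

We use this balance on a long arc, where the loss is large, and on a short arc, where it is small. Fix a large integer $m$ and put

$$\lambda_m=c_0m^{1-1/b},\qquad\lambda_*=m^{-10},\qquad t=m\log^2m,$$

with $c_0$ from Lemma 2. Constants below do not depend on $m$ or $j$, and $j$ is large in terms of $m$.

### 4.2 Three estimates

**The loss on a long arc.** We claim that

$$L_j(\lambda_m;m)\ge cm\lambda_m.\tag{3}$$

For $E\ge0$, the difference $\log\det(I+A+E)-\log\det(I+A)$ decreases as $A\ge0$ increases. Hence
$$H_j(W\cup W')+H_j(W\cap W')\le H_j(W)+H_j(W').$$
Averaging over rotations shows that the continuous function $\lambda\mapsto\bar H_j(\lambda;m)$ is concave on $[0,2^j]$.

For every $k$ we have $\sum_{i,q}|\hat\psi_{iq}(k)|^2=1$. Spatial localization gives $|\hat\psi_{iq}(k)|\le|\hat\psi_{iq}(0)|+C|k|2^{-3i/2}$. So, as $j\to\infty$,
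$$\sum_{i>j}\sum_q|\hat\psi_{iq}(k)|^2\le o(1)+Ck^24^{-j},$$
and therefore $\operatorname{tr}K_j\ge c2^j$. Since $\log(1+e^m\mu)\ge m\mu$ for $\mu\in[0,1]$, it follows that $\bar H_j(2^j;m)\ge cm2^j$. By concavity, the mean slope of $\bar H_j$ on $[\lambda_m/2,\lambda_m]$ is at least its mean slope on $[\lambda_m,2^j]$. This proves (3).

**Comparison of the gains.** We claim that

$$\Gamma_j(\lambda_m;m)\le\Gamma_j(\lambda_*;t)+1.\tag{4}$$

Let $W=[x,x+\lambda_*2^{-j}]$ and $W'=[x,x+\lambda_m2^{-j}]$. Lemma 2 gives

$$I+e^mA_j(W')\le M+E,\qquad M=I+e^tA_j(W),\quad E\ge0,\quad\operatorname{tr}E\le1 .$$

Write $M^\circ$ for the principal submatrix indexed by the levels below $j$. The quotient $\det M/\det M^\circ$ is the determinant of a Schur complement, so it increases with $M$. Moreover $\det(M+E)\le e\det M$ and $\det(M+E)^\circ\ge\det M^\circ$. Since $A_j^\circ=A_{j-1}$, taking logarithms and averaging over $x$ gives (4).

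**The loss on a short arc.** Tightness makes $K_j$ a local operator. Lemma 3 deduces from this that, for some $D\le C(m\log^4m)^{1/a}$,

$$\operatorname{tr}_DA_j(W)\le e^{-t}\quad\text{for every arc }W\text{ of length }\lambda_*2^{-j}.\tag{5}$$

We claim that

$$L_j(\lambda_*;t)\le CD^2.\tag{6}$$

By Lemma 1, we can replace $\Theta_j$ by a trigonometric polynomial of degree $N\le Ct^{1/b}2^j$ so that the resulting matrices satisfy $\|\tilde A(W)-A_j(W)\|_1\le e^{-t}$ whenever $|W|\le2^{-j}$. This changes $H_j(W;t)$ by at most $1$.

Let $e_n$ denote the $n$-th elementary symmetric function of the eigenvalues, and let $W^-$ be the left half of $W=[x,x+\lambda_*2^{-j}]$. By (5),

$$\det(I+e^t\tilde A(W))\le e^2\sum_{n\le D}e^{nt}e_n(\tilde A(W)),$$
while
$$\det(I+e^t\tilde A(W^-))\ge\sum_{n\le D}e^{nt}e_n(\tilde A(W^-)).$$

Lemma 4 now gives $H_j(W;t)-H_j(W^-;t)\le CD^2$ for $x$ outside a set of measure at most $CD^3t^{1/b}\lambda_*$. On that set we use $H_j(W;t)\le CDt$, which follows from (5). Since $D\le t$ and $1/b<2$, the exceptional set contributes at most $Ct^7m^{-10}\le1$. This proves (6).

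**Conclusion.** Average (3), (4) and (6) over a long range of $j$, and apply (2) at both lengths. We obtain

$$c\,m^{2-1/b}\le C(m\log^4m)^{2/a}$$

for all large $m$. Thus $2-1/b\le2/a$, a contradiction. ∎

## 5 Proof of Theorem 2

We first write the identity as a sum of localized squares, some of which are small and carry a minus sign. We then absorb the negative squares by adding a telescoping series.

### 5.1 Parameters and admissible families

By increasing $a$ and $b$ if necessary, we may assume $a,b>1$. Let $b'=b/(b-1)$. The hypothesis reads $2/a>1+1/b'$, and it implies $a<b'$. Choose positive integers $p,\rho$, and then $k_0$, such that

$$\rho+2<p/a,\qquad(2\rho-p-p/b'-1)\,k_0\ge2p+6.\tag{7}$$

The hypothesis is exactly what makes this possible. It follows that $p/b'+3<\rho<p-2$ and $k_0\ge3$.

Next choose a large integer $s$, and finally a much larger power of two $N$. Put

$$h_j=N^{-2j},\qquad t_k=N^{pk},\qquad\ell_k=N^{\rho k}\qquad(k\ge k_0).$$

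No constant depends on $j$ or $k$. The constants $C,c$ may depend on $s$ but not on $N$, whereas $C_N,c_N$ may also depend on $N$. Exponents written $O(1)$ or $O(k)$ depend on neither $s$ nor $N$.

By [10, Chapter IV], there is a nonzero entire function satisfying

$$|G(x+iy)|\le C\exp(-c|x|^{b'}+C|y|^{b'}).\tag{8}$$

Replace it by $G(z)\overline{G(\bar z)}$, symmetrize, and multiply by a suitable even polynomial. We may then assume that $G$ is real on $\mathbb R$ and even, that $\int G=1$, and that its moments of orders $1,\dots,s-1$ vanish. Let $\chi(z)=\int_{-\infty}^zG$. Then $\chi(x+iy)-\mathbf 1_{\{x>0\}}$ also obeys (8).

For a real vector-valued function $u=(u_\pi)$ on $\mathbb S^1$, write

$$[u]_j=h_j^{2r-1}\sum_\pi u_\pi^{(r)}\otimes u_\pi^{(r)}.$$

This does not depend on the choice of orthonormal coordinates.

A finite family of real, entire, $1$-periodic functions is *admissible at step $j$* if each member $u$ has a centre $x_u$ and an order $k\ge k_0$, with $\ell_kh_j\le C_N$, such that:

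- **(A1)** any arc of length $\ell_kh_j$ contains at most $C_NN^k\ell_k$ centres of order $k$;
- **(A2)** $|u(x)|\le C_N\exp\big(-c_Nt_k-c_N(d(x,x_u)/h_{j+k})^a\big)$;
- **(A3)** $|u(x+iy)|\le C_N^k\exp(C|y/h_j|^{b'})$.

To prove (A2) it suffices to show that $|u|\le C_N^ke^{-t_k}$ on $\mathbb S^1$ and

$$|u(x)|\le C_N^k\exp\Big(-c_N\Big(\frac{d(x,x_u)}{N^kh_j}\Big)^{b'}\Big)\quad\text{when }d(x,x_u)\ge C_N\ell_kh_j.\tag{9}$$

Indeed, put $w=d(x,x_u)/h_{j+k}$. If $w\le C_Nt_k^{1/a}$, the first bound is enough. Otherwise (9) applies because $\rho+2<p/a$, and $(w/N^{3k})^{b'}\ge w^a$ because $p/a-p/b'>3$.

By Lemma 5, if we have an admissible family at each step, the functions $h_j^{r-1/2}u^{(r)}$ can be arranged into an $(a,b)$-localized system satisfying (1).

### 5.2 A signed reconstruction formula

Let $\varphi\in C^s$ be a real, compactly supported, orthonormal Daubechies scaling function whose translates reproduce the polynomials of degree less than $s$ [5]. Let $\varphi_{jl}$ be its normalized and periodized translates at spacing $Nh_j$, and let $P_j$ be the projection onto their span.

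Let $\Delta$ be the difference operator in $l$, and let $G_j$ be convolution with $h_j^{-1}G(\cdot/h_j)$. With $\eta=N^{-8}$, put

$$U_j=\sum_l\Delta^r\varphi_{jl}\otimes\Delta^r\varphi_{jl},\qquad S_j=G_j(P_j-\eta U_j)G_j .$$

Then $S_j\ge0$, and $S_j\to I$ strongly. Let $v_j=(v_{jl})_l$, where $v_{jl}$ is $G_j$ applied to the periodization of $(\varphi*\mathbf 1_{[0,1]}^{*r})(x/(Nh_j)-l)$.

Fix $j_0$ large in terms of $N$. Lemma 6 shows that, for $j>j_0$,

$$S_j-S_{j-1}=[\theta_j]_j+\eta[v_j]_j-[\sigma_j]_j.\tag{10}$$

Here $\theta_j$ is admissible. The coordinates $\sigma$ of $\sigma_j$ have centres spaced $N^3h_j$ apart and satisfy

$$|\sigma(x+iy)|\le N^{O(1)-s/2}\exp\Big(-c\Big(\frac{d(x,x_\sigma)}{N^3h_j}\Big)^{b'}+C\Big|\frac y{h_j}\Big|^{b'}\Big).\tag{11}$$

We shall construct vector-valued functions $\Phi_j$, with $\Phi_{j_0}=0$ and $|\Phi_j|\le1$ on $\mathbb S^1$, such that

$$[\Phi_j]_j-[\Phi_{j-1}]_{j-1}+\eta[v_j]_j-[\sigma_j]_j=[\theta_j']_j\quad\text{with }\theta_j'\text{ admissible.}\tag{12}$$

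This proves the theorem. For smooth real $f$, integration by parts gives $\langle[\Phi_j]_jf,f\rangle\le h_j^{2r-1}\|f^{(r)}\|_{L^1}^2\to0$. Summing (10) and (12) therefore yields

$$\|f\|^2=\langle S_{j_0}f,f\rangle+\sum_{j>j_0}\big\langle([\theta_j]_j+[\theta'_j]_j)f,f\big\rangle .$$

The operator $S_{j_0}$ is a finite sum of squares of functions $G_{j_0}g$, and we put these at level $0$. Lemma 5 arranges the other squares. The Parseval identity extends to $L^2$ by density.

*Remark.* All the functions in (10) have spatial exponent $b'$. Thus a reconstruction formula *with signs* is possible on Morgan's curve, and in particular with Gaussian localization. The obstruction in Theorem 1 comes from positivity.

### 5.3 The correction terms

Let $k(j)$ be the least $k$ with $\ell_kh_j\ge1$. We may assume $k(j_0)>k_0$. For $k_0\le k<k(j)$, divide $\mathbb S^1$ into consecutive arcs $I_{ki}$ of length $\ell_kh_j$, with left endpoints $x_{ki}$. There are at least $N$ of them. For $k=k(j)$, use the single arc $\mathbb S^1$.

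The function $\Phi_j$ will be a direct sum of blocks $\Phi_j^{ki}$, of order $k$ and centre $x_{ki}$. Put $\omega_{k_0}=N^{-s/3}$, and $\omega_k=e^{-2t_k}$ for $k>k_0$. We maintain three properties:

- **(B1)** $\Phi_j^{ki}$ has at most $2N^k|I_{ki}|/h_j$ coordinates;
- **(B2)** $|\Phi_j^{ki}(x)|\le N^{O(k)}\omega_k\exp\big(-c(d(x,I_{ki}\cup I_{k,i+1})/(N^kh_j))^{b'}\big)$;
- **(B3)** $|\Phi_j(x+iy)|\le\exp(C_*|y/h_j|^{b'})$, where $C_*$ depends only on $G$.

Suppose that the earlier steps are complete. Put $\Psi=N^{2r-1}\Phi_{j-1}$, so that $[\Psi]_j=[\Phi_{j-1}]_{j-1}$.

**Removing the smooth part.** Let

$$\Pi u=\sum_lq_l(u)v_{jl},\qquad q_l(u)=\sum_{i=0}^{s-1}c_i\,u((l+i)Nh_j).$$

The $c_i$ depend only on $\varphi$ and $r$. They are chosen so that, on the line, $\Pi$ reproduces polynomials of degree less than $s$. This is the usual quasi-interpolant, since $G_j$ fixes such polynomials. By (B3) and Cauchy's estimate,
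$$|\Psi-\Pi\Psi|\le C(Nh_j)^s\sup|\Psi^{(s)}|\le N^{O(1)-s}.$$
Hence

$$R_{k_0}=\sqrt2\,(\Psi-\Pi\Psi)\oplus\sigma_j$$

satisfies $|R_{k_0}|\le\omega_{k_0}$ on $\mathbb S^1$.

Each coordinate $\pi$ of $R_{k_0}$ inherits an order $k(\pi)$ and a centre $x_\pi$ from its block in $\Phi_{j-1}$. Each coordinate of $\sigma_j$ counts as a block of order $k_0$. By (B2) and (11), a block of order $k$ of $\Psi$, $\Pi\Psi$ or $R_{k_0}$ is bounded by

$$N^{O(k)}\omega_k\ \text{ everywhere},\qquad N^{O(k)}e^{-c(d/(N^{k+2}h_j))^{b'}}\ \text{ at distance }d\ge10N^2\ell_kh_j\text{ from its centre.}\tag{13}$$

**Cutting the remainder.** For $k=k_0,\dots,k(j)-1$ in turn, suppose that $R_k$ is defined and $|R_k|\le\omega_k$ on $\mathbb S^1$. Let $\mathcal C_{ki}$ be the set of coordinates $\pi$ with $k(\pi)\le k+1$ and $d(x_\pi,x_{ki})\le N^3\ell_{k+1}h_j$.

Lemma 7, the central point of the construction, provides subspaces $E_{ki}\subset\mathbb R^{\mathcal C_{ki}}$ such that

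$$\dim E_{ki}\le N^k\ell_k,\qquad\operatorname{dist}(R_k(x),E_{ki})\le e^{-3t_{k+1}}\quad\text{for }x\in I_{k,i-2}\cup\dots\cup I_{k,i+2}.\tag{14}$$

Fix an ordered orthonormal basis of each $E_{ki}$, and let $F_{ki}=E_{ki}+E_{k,i+1}$. Extend the basis of $E_{ki}$ to an orthonormal basis $(e^-_\nu)$ of $F_{ki}$. Extend the basis of $E_{k,i+1}$ to another one, $(e^+_\nu)$.

We cut each direction at its own node $z_{i\nu}=x_{ki}+\nu h_j/(2N^k)\in I_{ki}$. Spreading the cuts in this way keeps their density bounded on short arcs, which Lemma 7 needs. On the line, define

$$Y_i^-(z)=\sum_\nu\chi\Big(\frac{z-z_{i\nu}}{N^kh_j}\Big)e^-_\nu\otimes e^-_\nu,\qquad Y_i^+(z)=\sum_\nu\chi\Big(\frac{z-z_{i+1,\nu}}{N^kh_j}\Big)e^+_\nu\otimes e^+_\nu .$$

Both tend to $0$ on the left and to the projection onto $F_{ki}$ on the right. So the periodization $X_{ki}$ of $Y_i^--Y_i^+$ satisfies

$$\|X_{ki}(x+iy)\|\le C\exp\Big(-c\Big(\frac{d(x,I_{ki}\cup I_{k,i+1})}{N^kh_j}\Big)^{b'}+C\Big|\frac y{N^kh_j}\Big|^{b'}\Big).\tag{15}$$

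With $\Lambda=N^{\rho+4}$ and $\gamma_k=\Lambda^{(k-k_0)/2}$, set

$$\Phi_j^{ki}=\gamma_{k+1}X_{ki}R_k,\qquad R_{k+1}=R_k-\sum_iX_{ki}R_k .$$

We regard $\Phi_j^{ki}$ as taking values in $F_{ki}$. The last block, of order $k(j)$, is $\gamma_{k(j)}R_{k(j)}$.

We check that $|R_{k+1}|\le\omega_{k+1}$. Let $x\in I_{ki}$. By (7), $(\ell_k/N^k)^{b'}\ge Nt_{k+1}$. Therefore, up to an error $Ce^{-3t_{k+1}}$, the sum $\sum_{i'}X_{ki'}(x)$ equals $\sum_{i'=i-2}^{i+1}(Y^-_{i'}-Y^+_{i'})(x)$. The operators $Y_{i'}^+$ and $Y_{i'+1}^-$ agree on $E_{k,i'+1}$, so by (14) this sum telescopes when applied to $R_k(x)$, with an error of the same size. To the same accuracy, $Y^+_{i+1}(x)=0$ and $Y^-_{i-2}(x)R_k(x)=R_k(x)$. Thus $|R_{k+1}|\le Ce^{-3t_{k+1}}\le\omega_{k+1}$.

**Closing the induction.** Property (B2) follows from (15). Property (B1) follows from (14) for $k<k(j)$. The last block has at most $4N^{k(j)}/h_{j-1}+1/h_j\le2N^{k(j)}/h_j$ coordinates.

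For (B3), note that $C_*N^{-2b'}\le1$. Hence $|R_{k_0}(x+iy)|\le N^{O(1)}\exp(C_1|y/h_j|^{b'})$, with $C_1$ independent of $C_*$. The growth exponents in (15) are summable over $k$. So $R_k$, and the part of $\Phi_j$ of order $k$, are bounded by

$$N^{O(k)}\exp(C_2|y/h_j|^{b'}),\tag{16}$$

with $C_2$ independent of $C_*$. Apply the three lines theorem between heights $0$ and $2y$, using (B2) on the real line. This gives

$$|\Phi_j(x+iy)|\le\exp(2^{b'-1}C_2|y/h_j|^{b'})\sum_kN^{O(k)}\omega_k^{1/2}.$$

The sum is at most $N^{O(1)-s/6}\le1$. Thus (B3) holds with $C_*=2^{b'-1}C_2$.

### 5.4 Positivity

We drop the subscript $j$ from the brackets. By the parallelogram identity, the left side of (12) equals

$$[\Psi-2\Pi\Psi]+\big(\eta[v_j]-2[\Pi\Psi]\big)+\big([\Phi_j]-[R_{k_0}]\big).$$

It remains to write each of these terms as the bracket of an admissible family.

*First term.* The coordinates of $\Psi-2\Pi\Psi$ are admissible with their own orders and centres, by (B1), (B3), (13) and (9).

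*Second term.* This is the quadratic form in the functions $h_j^{r-1/2}v_{jl}^{(r)}$ with matrix $\eta I-2(\langle q_l(\Psi),q_{l'}(\Psi)\rangle)_{l,l'}$. By (B2), the absolute row sums of the Gram matrix are at most $\sum_kN^{O(k)}\omega_k^2\le\eta/4$. Each block of $\Psi$ satisfies (A2), so the entries are at most $C_Ne^{-c_N|l-l'|^a}$, where $|l-l'|$ is the cyclic distance. Lemma 8 writes the form as a sum of squares, one for each $l$. They are admissible of order $k_0$.

*Third term.* It equals

$$\sum_{k=k_0}^{k(j)-1}\gamma_k^2\Big(\Lambda\sum_i[X_{ki}R_k]+\Lambda[R_{k+1}]-[R_k]\Big).$$

Expand these brackets in the original coordinates $\pi$. A given $\pi$ lies in $\mathcal C_{ki}\cup\mathcal C_{k,i+1}$ for fewer than $\Lambda$ values of $i$. So $R_{k,\pi}=f_1+\dots+f_\Lambda$, where the summands are $R_{k+1,\pi}$, the corresponding functions $(X_{ki}R_k)_\pi$, and zeros. Now use

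$$\Lambda\sum_\mu[f_\mu]-\Big[\sum_\mu f_\mu\Big]=\sum_{\mu<\mu'}[f_\mu-f_{\mu'}].$$

If $k(\pi)\le k+1$, give each $\gamma_k(f_\mu-f_{\mu'})$ the order $k$ and the centre $x_\pi$. Then (A1) follows from (B1), and (A3) from (16). These functions are bounded by $C\gamma_k\omega_k$ on $\mathbb S^1$. Each is a combination of $R_{k_0,\pi}$ and at most $\Lambda k$ functions $(X_{k'i}R_{k'})_\pi$ with $k'\le k$ and $d(x_{k'i},x_\pi)\le C_N\ell_kh_j$. So (9) follows from (13) and (15).

If $k(\pi)>k+1$, then $R_{k,\pi}=R_{k+1,\pi}=R_{k_0,\pi}$. For a fixed $\pi$, these contributions add up to $[R_{k_0,\pi}]$ times a factor between $0$ and $\Lambda^{k(\pi)}$. This single square is admissible of order $k(\pi)$, as for the first term.

This proves (12), and with it Theorem 2. ∎

## 6 Auxiliary results

### 6.1 Properties and inequalities for localized systems

We use the notation of Section 4.

**Lemma 1.** *For integers $N\ge2^j$ there is a real vector-valued trigonometric polynomial of degree at most $2N$ within uniform distance $C2^{j/2}e^{-c(N2^{-j})^b}$ of $\Theta_j$. Moreover $|\Theta_j^{(m)}|\le2^{j/2}(Cm^{1/b}2^j)^m$ for $m\ge1$.*

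*Proof.* Convolve with the de la Vallée Poussin kernel, which is bounded by $CN(1+Nd(x,0))^{-2}$. For $i\le j$, the error in $\psi_{iq}(x)$ is at most $C2^{i/2}e^{-c(N2^{-i})^b}$ by the frequency bound. It is also at most $C2^{i/2}(1+2^id(x,x_{iq}))^{-2}$ by the spatial bound. Multiply these two estimates and sum over $q$ and $i$.

For the derivatives, take $N=2^{j+l}$ and apply Bernstein's inequality to the successive differences. Then use $\sum_l2^{lm}e^{-c2^{lb}}\le(Cm^{1/b})^m$. ∎

**Lemma 2.** *There is $c_0>0$ with the following property. If $m\ge1$ and $W\subset W'$ are arcs with $|W'|\le c_0m^{1-1/b}2^{-j}$, then*

$$A_j(W')\le(C|W'|/|W|)^{2m}A_j(W)+E,\qquad E\ge0,\quad\operatorname{tr}E\le e^{-m}.$$

*Proof.* Let $f=\langle\xi,\Theta_j\rangle$, and let $P$ be its Taylor polynomial of degree $m-1$ at a point of $W$. For $V=W$ and $V=W'$,
$$\|f-P\|_{L^2(V)}\le\frac{|V|^m}{(m-1)!}\|f^{(m)}\|_{L^2(V)}.$$
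Chebyshev's growth estimate gives $\|P\|_{L^2(W')}\le(C|W'|/|W|)^m\|P\|_{L^2(W)}$. Hence

$$\|f\|_{L^2(W')}\le(C|W'|/|W|)^m\|f\|_{L^2(W)}+(C|W'|/m)^m\|f^{(m)}\|_{L^2(W')}.$$

Take $E=2(C|W'|/m)^{2m}\int_{W'}\Theta_j^{(m)}\otimes\Theta_j^{(m)}$. By Lemma 1 its trace is at most $2m(Cc_0)^{2m}$, which is at most $e^{-m}$ for small $c_0$. ∎

### 6.2 Ancillary results related to Theorem 1

**Lemma 3.** *For large $m$, estimate (5) holds with $D\le C(m\log^4m)^{1/a}$.*

*Proof.* Let $T=\lceil m\log^4m\rceil$ and $\ell=C_1T^{1/a}$, with $C_1$ large. Choose $J\ge j$ with $2T\ell\le2^J|W|<4T\ell$. Inside $W$, choose $T$ arcs of length $2^{-J}$ at mutual distances at least $\ell2^{-J}$. Let $V$ be their union.

By tightness, $K_J=I-\sum_{i>J}\sum_q\psi_{iq}\otimes\psi_{iq}$. So for two different arcs $w,w'$,

$$\|\mathbf 1_wK_J\mathbf 1_{w'}\|_1\le\sum_{i>J}\sum_q\|\psi_{iq}\|_{L^2(w)}\|\psi_{iq}\|_{L^2(w')}\le Ce^{-c\ell^a}.$$

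Thus $\mathbf 1_VK_J\mathbf 1_V$ is within $e^{-T}$, in trace norm, of $\bigoplus_w\mathbf 1_wK_J\mathbf 1_w$.

In the sum defining $K_J$, keep only the terms with $J-3T\le i\le J$ and $d(x_{iq},W)\le\ell2^{-i}$. There are at most $CT\ell$ of them. The other terms contribute at most $CT(8^{-T}+e^{-c\ell^a})\le e^{-T}$ to the trace on $V$. So the eigenvalues of the direct sum, apart from the $CT\ell$ largest, add up to at most $2e^{-T}$.

One of the $T$ blocks, say that of $w$, contains at most $D=\lceil C\ell\rceil$ of these largest eigenvalues. Since $K_j\le K_J$, we get $\operatorname{tr}_DA_j(w)\le2e^{-T}$. Apply Lemma 2 to $w\subset W$ with $m'=\lceil t\rceil+1$ in place of $m$. This is allowed because $\lambda_*\le c_0/m'$ and $b>1/2$. We obtain

$$\operatorname{tr}_DA_j(W)\le2(CT^2)^{2m'}e^{-T}+e^{-m'}\le e^{-t}.\qquad∎$$

The next proof combines Pólya's factorization by Wronskians [18] with a weak-type bound for logarithmic derivatives, of the kind used by Nazarov [17].

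**Lemma 4.** *Let $\Theta$ be a real vector-valued trigonometric polynomial of degree at most $N$, where $N\ge1$, and let $A(W)=\int_W\Theta\otimes\Theta$. Let $n\ge1$ and $0<\delta<1$. For $x$ outside a set of measure at most $Cn^2N\delta$,*

$$e_n(A([x,x+\delta]))\le e^{Cn^2}e_n(A([x,x+\delta/2])),$$

*where $C$ is an absolute constant.*

*Proof.* Write $W$ and $W^-$ for the two arcs. First let $f_1,\dots,f_n$ be real trigonometric polynomials of degree at most $N$, and put
$$Z(V)=\det\big(\langle f_i,f_k\rangle_{L^2(V)}\big)=\frac1{n!}\int_{V^n}\det(f_i(x_k))^2\,dx_1\cdots dx_n .$$
We show that, for $x$ outside a set of measure at most $Cn^2N\delta$,

$$Z(W)\le e^{Cn^2}Z(W^-).\tag{17}$$

We may assume that the $f_i$ are linearly independent. The Wronskian $w_k$ of $f_1,\dots,f_k$ is then a nonzero trigonometric polynomial of degree at most $kN$.

The set $\{|w_k'|\ge|w_k|/\delta\}$ has measure at most $CkN\delta$. To see this, factor $w_k$ in the variable $z=e^{2\pi ix}$. Then $w_k'/(2\pi iw_k)$ is a constant $O(kN)$ plus $\bar F_1-F_2$, where each $F_i$ is a sum of at most $2kN$ functions $(1-\zeta z)^{-1}$ with $|\zeta|\le1$. These have positive real part in the disc, so Kolmogorov's inequality $|\{|F_i|>y\}|\le CF_i(0)/y$ applies. The set also has $O(kN)$ components. We discard every $x$ for which $W$ meets one of these $n$ sets.

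For the remaining $x$, each ratio $w_kw_{k-2}/w_{k-1}^2$, where $w_0=w_{-1}=1$, has constant sign on $W$ and varies there by a factor of at most $e^4$. For $x_1<\dots<x_n$ in $W$,

$$\det(f_i(x_k))=\prod_kf_1(x_k)\int_{x_1<y_1<x_2<\dots<y_{n-1}<x_n}\det\big((f_{i+1}/f_1)'(y_k)\big)\,dy .$$

Iterating expresses the determinant as an integral, over interlacing arrays, of a product of $n(n+1)/2$ values of those ratios. The volume of the set of arrays is a constant multiple of the Vandermonde product $\prod_{i<k}(x_k-x_i)$. So on $W$ the determinant is a fixed multiple of that product, up to a factor $e^{O(n^2)}$. The integral of the squared product over $V^n$ is proportional to $|V|^{n^2}$, and (17) follows.

Now take $f_i=\langle g_i,\Theta\rangle$, with independent standard Gaussian vectors $g_i$. By the Cauchy–Binet formula, $\mathbb EZ(V)=n!\,e_n(A(V))$. By Fubini's theorem, for $x$ outside a set of measure at most $4Cn^2N\delta$, inequality (17) holds with probability at least $3/4$.

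A nonnegative quadratic form $Y$ in a Gaussian vector, with mean $1$, satisfies $\mathbb Ee^{-uY}\le(1+2u)^{-1/2}$. Hence $\mathbb P(Y\le\theta)\le\sqrt{e\theta}$. Apply this successively to $\mathbb E[Z(W)\mid g_1,\dots,g_k]$, which is a nonnegative quadratic form in $g_k$. We find that $Z(W)\ge(100n^2)^{-n}\mathbb EZ(W)$ with probability at least $3/4$.

Finally, $Z(W^-)\le4\mathbb EZ(W^-)$ with probability at least $3/4$. The three events intersect, which proves the lemma. ∎

### 6.3 Ancillary results related to Theorem 2

We use the notation of Section 5.

**Lemma 5.** *Given an admissible family at each step $j$, with uniform constants, the functions $h_j^{r-1/2}u^{(r)}$ can be indexed as an $(a,b)$-localized system satisfying (1).*

*Proof.* In this proof all constants may depend on $N$. Assign a function of order $k$ at step $j$ to the dyadic level of scale $h=h_{j+k}$.

Consider the strip between heights $0$ and $2y$. Seen from $x+iy$, the real segment $[x-|y|,x+|y|]$ has a fixed positive harmonic measure. The two-constants theorem, (A2), (A3) and $a<b'$ therefore give

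$$|u(x+iy)|\le C\exp\big(-ct_k-c(d(x,x_u)/h)^a+C|y/h|^{b'}\big).$$

By Cauchy's estimate, $h^ru^{(r)}$ obeys the same bound. Shifting the contour and optimizing over $y$ bounds its $n$-th Fourier coefficient by $Che^{-ct_k}e^{-c|nh|^b}$. The factor $e^{-ct_k}$ absorbs the change of normalization $(h_j/h)^{r-1/2}$.

It remains to spread out the centres. Since $\ell_kh_j\le t_k^{1/a}h$, a centre may be moved by $\ell_kh_j$ at the cost of decreasing $c$. Divide the circle into arcs of length $\min(1,\ell_kh_j)$. Each contains at least $cN^k\ell_k$ odd multiples of $2^kh$. By (A1), the centres of order $k$ can be moved to these points with bounded multiplicity. At a fixed scale $h$, different orders use disjoint subsets of $h\mathbb Z$, so the density condition in Definition 1 holds. ∎

**Lemma 6.** *Formulas (10) and (11) hold, with $\theta_j$ admissible.*

*Proof.* Subtracting $\eta U_j$ from $P_j$ is a device from the extension principles of [3, 6]. Put $Y=P_{j-1}-\eta U_{j-1}$. Then

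$$S_j-S_{j-1}=G_j\big(P_j-P_{j-1}+\eta U_{j-1}-2\eta U_j\big)G_j+\eta G_jU_jG_j+\big(G_jYG_j-G_{j-1}YG_{j-1}\big).$$

The middle term equals $\eta N^{2r-1}[v_j]_j$. We put its excess over $\eta[v_j]_j$ into $\theta_j$.

*The first term.* Let $(y_\lambda)$ consist of the functions $\sqrt\eta\,\Delta^r\varphi_{j-1,l'}$ and the orthonormal wavelets spanning the range of $P_j-P_{j-1}$.

For fixed $l$, the sequence $l'\mapsto\langle\Delta^r\varphi_{jl},\varphi_{j-1,l'}\rangle$ has support of bounded length and size at most $CN^{-2r-1}$. It annihilates polynomials of degree less than $r$. So it is the $r$-th difference of a sequence with the same bounds. Consequently
$$\sqrt\eta\,\Delta^r\varphi_{jl}=\sum_\lambda Z_{l\lambda}y_\lambda,$$
where $Z$ only links functions within distance $C_Nh_j$. Its wavelet entries are at most $2^rN^{-4}$, and there are at most $C\log N$ of them in each row. Each column has at most $CN^2$ nonzero entries. So the absolute row sums are at most $CN^{-3}$ and the absolute column sums at most $CN^{-1}$.

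The operator between the two factors $G_j$ is the quadratic form in $(y_\lambda)$ with matrix $I-2Z^TZ$. This matrix is diagonally dominant. It is therefore a sum of squares, each involving one $y_\lambda$ or two neighbouring ones. These functions are compactly supported and have $r$ vanishing moments. Taking $r$-fold primitives and applying $G_j$ gives admissible functions of order $k_0$.

*The last term.* Write $Y=\sum_l\tilde\varphi_{j-1,l}\otimes\varphi_{j-1,l}$, where $\tilde\varphi$ is a finite combination of translates of $\varphi$. The term is the symmetric part of

$$\sum_l(G_j+G_{j-1})\tilde\varphi_{j-1,l}\otimes(G_j-G_{j-1})\varphi_{j-1,l}.$$

By the moment conditions, $2G(2x)-G(x)=g^{(s)}(x)$ for a function $g$ satisfying (8). Hence $G_j-G_{j-1}$ is $\partial^s$ followed by convolution with $\sum_hh^{s-1}g(\cdot/h)$, the sum running over dyadic $h\in(h_j,h_{j-1}]$. Since $\varphi_{j-1,l}$ has scale $Nh_{j-1}$, this gains a factor $CN^{-s}$.

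Polynomial reproduction gives $\sum_ll^i\varphi^{(r)}(x-l)=0$ for $i<r$. So $\varphi^{(r)}$ is the $r$-th difference of a compactly supported $C^{s-r}$ function. Summation by parts moves this difference onto $\tilde\varphi$, which thereby becomes the $r$-th derivative of a compactly supported function. As $s\ge2r$, the sum takes the form $h_j^{2r-1}\sum_lu_l^{(r)}\otimes w_l^{(r)}$. Here $u_l$ and $w_l$ obey the bound in (11), with prefactors $N^{O(1)}$ and $N^{O(1)-s}$ respectively.

The symmetric part of this sum is $[\sigma^+]_j-[\sigma^-]_j$, where $\sigma^\pm_l=\frac12(N^{-s/2}u_l\pm N^{s/2}w_l)$. Put $\sigma^+$ into $\theta_j$ and set $\sigma_j=\sigma^-$. ∎

**Lemma 7.** *At each stage of the induction in Section 5.3 there are subspaces $E_{ki}\subset\mathbb R^{\mathcal C_{ki}}$ satisfying (14).*

*Proof.* Let $W$ be the union of the five arcs in (14), and fix $x_0\in W$. Put

$$M=Nt_{k+1}/\ell_k,\qquad\zeta=N^{k+2}t_{k+1}^{1/b'}.$$

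Then $M$ is an integer, $M\ge N^{2k}$, and the second inequality in (7) gives

$$N^3M\zeta\le\ell_k.\tag{18}$$

Call a quantity *negligible* if it is at most $e^{-10t_{k+1}}$. Anything bounded by $N^{O(k)}e^{-cNt_{k+1}}$ is negligible.

*One step.* Consider a step $j'<j$, and let $x\in W$. The blocks of $\Phi_{j'}$ of order greater than $k+1$ are negligible in total, by (B2).

In each cutting operator $X_{k'i'}$ of that step with $k'\le k+1$, write the factor $\chi$ belonging to a node $z$ as the constant $\mathbf 1_{\{z<x_0\}}$ plus a remainder. The constant parts of these operators have norm at most $1$, and for each $k'$ they vanish for all but at most three $i'$.

If a node lies within $\zeta h_{j'}$ of $W$, its remainder contributes to $X_{k'i'}R_{k'}$ a scalar function of $x$ times a fixed vector. The remainders of all the other nodes contribute at most $C\exp(-c(\zeta/N^{k+1})^{b'})\le Ce^{-cNt_{k+1}}$. In the same way, each term $q_l(\Psi)v_{j'l}$ and each coordinate of $\sigma_{j'}$ centred within $\zeta h_{j'}$ of $W$ is a scalar function times a fixed vector, and the rest are negligible.

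The nodes of order $k'$ have density at most $CN^{k'}/h_{j'}$. Propagating the contributions above through the constant parts gives, on $W$,

$$\Phi_{j'}(x)=T_{j'}\Phi_{j'-1}(x)+\sum_{\nu\le d_{j'}}f_\nu(x)\xi_\nu+\text{negligible}.$$

Here the $\xi_\nu$ are fixed vectors, $T_{j'}$ is a constant linear map, and

$$\|T_{j'}\|\le N^{O(k)},\qquad d_{j'}\le CN^{k+1}\big(\ell_kN^{-2(j-j')}+\zeta\big).$$

At step $j$ the same representation holds for $R_k$. Only orders below $k$ occur in $R_k$, so it needs at most $CN^{k-1}\ell_k$ scalar functions.

*Iteration.* Go back $M$ steps, stopping earlier if $\Phi_{j_0}=0$ is reached. We have $|W|/h_{j-M}=5\ell_kN^{-2M}\le e^{-M}$. So by (B3), on $W$ the function $\Phi_{j-M}$ is within $Ce^{-M\ell_k}=Ce^{-Nt_{k+1}}$ of its Taylor polynomial of degree $\ell_k-1$.

All errors are amplified by at most $N^{O(kM)}\le e^{t_{k+1}}$. Hence $R_k(W)$ lies within $e^{-4t_{k+1}}$ of a subspace whose dimension, by (18), is at most

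$$\ell_k+CN^{k-1}\ell_k+CN^{k+1}(\ell_kN^{-2}+M\zeta)\le CN^{k-1}\ell_k\le N^k\ell_k .$$

*Restriction of coordinates.* Let $E_{ki}$ be the projection of this subspace onto $\mathbb R^{\mathcal C_{ki}}$. It remains to check that the other coordinates of $R_k$ are negligible on $W$. For $R_{k_0}$ this follows from (13). The coordinates of order greater than $k+1$ have not been altered since. The remaining coordinates outside $\mathcal C_{ki}$ have been altered only by terms $X_{k'i'}R_{k'}$ with $k'<k$ and $d(x_{k'i'},W)\ge\ell_{k+1}h_j$. These terms are negligible on $W$ by (15). ∎

**Lemma 8.** *Let $\Gamma$ be a real symmetric matrix indexed by $\mathbb Z/Q\mathbb Z$. Suppose that its absolute row sums are at most $1/2$ and that $|\Gamma_{ll'}|\le Ce^{-c|l-l'|^a}$ in the cyclic distance. Then $I-\Gamma=LL^T$ for a square matrix $L$ with $|L_{ll'}|\le C'e^{-c'|l-l'|^a}$, where $C',c'$ do not depend on $Q$.*

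*Proof.* Lift $\Gamma$ to a periodic matrix on $\mathbb Z$: keep the entries with $|l-l'|<Q/2$, halve those with $|l-l'|=Q/2$, and set the others to zero. The lift of $I-\Gamma$ has spectrum in $[1/2,3/2]$. It is therefore the Gram matrix of a Riesz basis $(\xi_l)$.

Let $\epsilon_m$ be the normalized component of $\xi_m$ orthogonal to all $\xi_l$ with $l<m$. The $\epsilon_m$ form an orthonormal basis, and $L_{lm}=\langle\xi_l,\epsilon_m\rangle$ is the periodic Cholesky factor. It vanishes for $l<m$. Since $\epsilon_m=\sum_{n\le m}c_n\xi_n$ with $\sum c_n^2\le2$, for $l>m$ we have

$$|L_{lm}|\le\Big(2\sum_{n\le m}\Gamma_{ln}^2\Big)^{1/2}\le C'e^{-c'(l-m)^a}.$$

Periodizing $L$ completes the proof. ∎
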